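# Lower Bounds for Listing the Local Optima of a Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $n$ halfspaces in $\mathbb{R}^d$ with a common point, a linear function has only $O(k^{d-1})$ local optima over the points that violate at most $k$ halfspaces. Matoušek asked whether these optima can be generated directly. We prove that, in decision trees whose tests involve few constraints, listing them can cost substantially more than the size of the input and output.

For fixed $d\ge3$ and $k^{d-2}\ll n\le k^{d-1/2}$, we show that $\Omega(n^{1/3}k^{(2d-1)/3})$ sidedness queries are needed. In 3-d this is $\Omega(n^{7/6})$ for $k=\sqrt n$, where Chan's algorithm finds the global optimum in near-linear time. In 2-d we allow arbitrary polynomial tests on four constraints, and prove a lower bound of $n\,2^{\Omega(\sqrt{\log(k^3/n^2)})}$ for $n^{2/3}\ll k<n/2$. Chan's planar listing algorithm takes $n\log^{O(1)}n$ time up to $k=n^{2/3}$, and we show that $2/3$ is the exact threshold exponent in the four-constraint model.

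**Key words.** computational geometry, linear programming with violations, $k$-levels, lower bounds

## 1 Introduction

**Motivation: all locally best fits.** When a shape is fitted to data with $k$ outliers, different choices of outliers may give quite different fits of similar quality. One may then want every locally optimal fit. There are few of them, so it is tempting to expect that listing them costs little more than finding the best one and writing the list down. This paper gives evidence to the contrary.

**Listing peaks: the problem and background.** Let $H$ be a set of $n$ closed halfspaces in $\mathbb{R}^d$ with nonempty intersection (the *feasible* case), where $d$ is constant. Assume that no $d+1$ bounding hyperplanes share a point; parallel hyperplanes are allowed. Let $I_k(H)$ be the set of points violating at most $k$ halfspaces, where $k<n/2$. A *peak* is a local maximum over $I_k(H)$ of a given generic linear objective. Equivalently, it is a vertex that violates exactly $k$ halfspaces, and whose $d$ outer normals have the objective vector as a positive combination. We study the following problem:

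> Given $H$, $k$, and the objective, report the $d$-tuple of halfspaces defining each peak.

There are $O(k^{d-1})$ peaks [6]. Matoušek's algorithm [15] reaches them by visiting all $O(k^d)$ peaks of $I_0(H),\ldots,I_k(H)$, and he asked whether this detour can be avoided. Chan [5] took up the question and showed that the *highest* peak in 3-d can be found in $\tilde O(n+k^2)$ expected time. (The notation $\tilde O$ hides polylogarithmic factors.)

For listing in 2-d, Katoh and Tokuyama [13] obtained $\tilde O(n+(nk)^{2/3})$ time and left higher dimensions open. Chan [5, Appendix] improved their bound to $\tilde O(n+(nk)^{3/5})$. This can be written as $\tilde O(n+n\rho^{1/5})$, where
$$\rho=k^3/n^2 .$$

The natural goal is $\tilde O(n+k^{d-1})$. We know of no earlier lower bound for listing peaks that excludes it in two or three dimensions.

**Models.** We count only tests on the input; all other computation is free.

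- In the *sidedness model*, the normals of the halfspaces are known. A test returns the sign of the determinant of the coefficients of $d+1$ hyperplanes. These are the queries studied by Erickson and Seidel [10] and Erickson [9], whose work is the evidence cited in [5] for the near-optimality of its main algorithm.
- In the *four-constraint model*, used for $d=2$, a test returns the sign of any real polynomial, of any degree, in the coefficients of at most four input lines. This includes sidedness queries and comparisons between the coordinates of two vertices.

A randomized algorithm is a distribution over finitely many finite decision trees. Our lower bounds allow error probability $1/3$. They use no complexity hypothesis, but they are not lower bounds for unrestricted algorithms.

**Main results.** The goal above is unattainable in these models in every dimension $d\ge2$; see Table 1.

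| | highest peak | all peaks | new lower bound for all peaks |
|---|---|---|---|
| 2-d | $\tilde O(n)$ [4] | $\tilde O(n+n\rho^{1/5})$ [5] | $n\,2^{\Omega(\sqrt{\log\rho})}$ four-constraint tests, if $\rho\ge C$ |
| 3-d | $\tilde O(n+k^2)$ [5] | $\tilde O(n+k^3n^\varepsilon)$ [15] | $\Omega(n^{1/3}k^{5/3})$ sidedness queries, if $Ck\le n\le k^{5/2}$ |

Table 1: The feasible case. Here $C$ is a large constant, and the upper bounds are running times.

Section 2 proves the 3-d bound and its extension to higher dimensions. In 3-d, optimization takes near-linear time up to $k=\sqrt n$, but listing with sidedness queries cannot stay near-linear beyond $k=n^{2/5}$.

Section 3 proves the 2-d bound, which rules out $\tilde O(n)$ tests whenever $k\ge n^{2/3+\varepsilon}$. Section 4 shows that $\tilde O(n)$ tests of the same kind suffice for $k\le n^{2/3-\varepsilon}$. It also shows that both lower bounds apply to the covers by canonical subsets that range searching produces, whatever primitives are used to build them.

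**Techniques.** We use the adversary principle of Erickson and Seidel [10, 9] in the following form.

**Observation 1.1** *Suppose that each of $M$ inputs has a different correct output from an input $H_0$, and that each test used by an algorithm distinguishes $H_0$ from at most $c$ of them. Then the algorithm makes at least $M/(3c)$ tests on $H_0$ in expectation.*

Indeed, for each of the $M$ inputs, the run on $H_0$ must contain a distinguishing test with probability at least $1/3$.

Collapsing one simplex at a time, as in [10], would give only a constant number of alternative inputs per peak. We instead pass many hyperplanes through each peak and perturb them by a convex function. A suitable convex function is nearly flat at one chosen peak. There, any single hyperplane can be moved past all the others without being noticed elsewhere.

The cost of listing is thus at least a number of incidences, and it remains to place many incidences on one level. For $d\ge3$ we use copies of Elekes's point–line grid [7]. In 2-d we combine projective images of a grid with the halving-line construction of Tóth [18] and Nivasch [17].

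## 2 A lower bound in 3-d and higher

Fix $d\ge3$ and write points as $(x,z)\in\mathbb{R}^{d-1}\times\mathbb{R}$. Let $t=2\tau+1\ge3$ be odd, and let $K\le k/(d+3)$ be a positive multiple of $t^2$. The proof has three steps:

1. Build a degenerate instance with $K^{d-1}$ *targets*. Each target violates $k-\tau$ halfspaces and lies on $t$ nonvertical hyperplanes.
2. Determine which sidedness queries are degenerate.
3. Perturb the instance to get $H_0$, and one alternative input for each target and each nonvertical hyperplane through it.

**Step 1: the instance.** The *walls* are the halfspaces $x_r\le u$ for $r\in[d-1]$ and $u\in[K]$, where $[K]=\{1,\ldots,K\}$.

Put $g=K/t$ and $g'=K/t^2$. Cut the grid $[K]^{d-1}$ into $t^3K^{d-3}$ *blocks* of shape $g\times g'\times1\times\cdots\times1$. For a block $\sigma$ with center $m_\sigma$, define the affine function
$$T_\sigma(x)=\Lambda\left(\|x-m_\sigma\|^2-\|x\|^2\right)+\theta_\sigma .$$
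Here $\Lambda$ is large, and $\theta_\sigma\in(0,1)$ is an *offset* to be chosen in step 2. At a grid point of $\sigma$ we have $T_{\sigma'}-T_\sigma\ge\Lambda-1$ for every other block $\sigma'$.

Give each block a vector $\gamma_\sigma=(\gamma_1,1,\gamma_3,\ldots,\gamma_{d-1})$ with positive entries and $\gamma_1<1/\tau$. A generic choice ensures two properties:

- (G1) Any $d-1$ vectors taken from the $\gamma_\sigma$'s and the coordinate unit vectors are linearly independent.
- (G2) The entries of each $\gamma_\sigma$ are linearly independent over $\mathbb{Q}$.

Fix $\sigma$. Let $\xi$ be the translate of $x$ in which the block becomes $[g]\times[g']\times\{0\}^{d-3}$, and set
$$\zeta=z-T_\sigma(x),\qquad w=\gamma_\sigma\cdot\xi,\qquad Y=w+\gamma_1\zeta .$$
The targets of $\sigma$ are the points with $\xi=(i,j,0,\ldots,0)$ and $\zeta=-i$, for $i\in[g]$ and $j\in[g']$. Such a target has $Y=j$.

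The *lattice halfspaces* of $\sigma$ are
$$\zeta\le aY+b\qquad(a,b\in\mathbb{Z},\ |a|\le\tau,\ |b|\le2g).$$
Equivalently, $\zeta\le a'w+b'$ with $(a',b')=(a,b)/(1-a\gamma_1)$. We picture their boundaries as lines in the $(w,\zeta)$-plane. The slope $a'$ increases with $a$.

For each $a$, the target $(i,j)$ lies on the line with $b=-i-aj$. It violates the $2g-i-aj$ halfspaces with the same $a$ and smaller $b$. So it lies on $t$ lattice hyperplanes and violates $2K-ti$ lattice halfspaces of $\sigma$. It also violates $s_\sigma+i+j$ walls, where $s_\sigma$ depends only on the block and $|s_\sigma|\le(d-1)K$.

We equalize these counts with *fillers*:

- For each $u\in[g]$, take $t-1$ copies of $\zeta\le-4K(\xi_1-u+\frac12)$. The target violates $(t-1)i$ of these.
- For each $u\in[g']$, take $\zeta\le4K(\xi_2-u+\frac12)$. The target violates $g'-j$ of these.
- Take $k-\tau-(s_\sigma+2K+g')\ge0$ copies of $\zeta\le-2K$. The target violates all of these.

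Each filler is raised by its own offset in $(0,1)$, which does not change the counts.

The functions $a'w+b'$ and the right-hand sides of the fillers are bounded on the grid independently of $\Lambda$. For large $\Lambda$, every target therefore strictly satisfies all halfspaces of the other blocks. Adding up, every target violates exactly $k-\tau$ halfspaces.

Each block has $O(k)$ halfspaces, so the total is $O(t^3k^{d-2})$. We may pad the instance with very high horizontal fillers. It is feasible: take $x=0$ and $z$ very negative.

As objective we take a generic vector near $(M,\ldots,M,1)$, with $M$ large. It is a positive combination of the $d-1$ wall normals and the normal of any one lattice halfspace.

**Step 2: the degenerate queries.** Write each halfspace $h$ as $\nu_h\cdot(x,z)\le\beta_h$, where $\nu_h$ has last coordinate 1 unless $h$ is a wall. A *circuit* is a minimal set of halfspaces whose normals satisfy a nontrivial relation $\sum\lambda_h\nu_h=0$. It has at most $d+1$ members. Its *value* $\sum\lambda_h\beta_h$ vanishes exactly when its hyperplanes share a point.

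A sidedness determinant is zero if its normals do not span $\mathbb{R}^d$. Otherwise it is a fixed nonzero multiple of the value of the unique circuit it contains. We will never change the normals, so it suffices to follow the signs of circuit values.

**Lemma 2.1** *For generic offsets, every circuit of value zero has one of two types:*

*(i) three concurrent lattice lines of one block;*

*(ii) two crossing lattice lines of one block, and $d-1$ walls meeting in a vertical line. In this case the crossing is at $(Y,\zeta)=(\xi_2,-\xi_1)$, where $\xi$ is the position of the vertical line.*

**Proof:** Suppose that the circuit contains a filler, or that its coefficients on the lattice halfspaces of some block have nonzero sum. Then its value is a nonconstant affine function of the offsets, and so is generically nonzero. A circuit containing two parallel hyperplanes consists of just those two, and also has nonzero value.

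In the remaining case, say the circuit involves $q$ blocks. Each contributes at least two members, and its part of the relation has the form $(\mu_\sigma\gamma_\sigma,0)$. If some $\mu_\sigma$ is zero, minimality confines the circuit to that block. The lattice normals of a block span a plane, so we have type (i).

Otherwise we obtain a relation among $q$ vectors $\gamma_\sigma$ and at most $\min\{d-1,\,d+1-2q\}$ distinct unit vectors. By (G1) it needs at least $d$ vectors. This forces $q=1$, with $d-1$ walls and two lattice lines. The lines cross at a rational point $(Y,\zeta)$, and the value vanishes iff $\gamma_\sigma\cdot\xi=Y-\gamma_1\zeta$. By (G2), this gives $\xi_1=-\zeta$ and $\xi_2=Y$. □

**Step 3: the perturbations.** Take $\varepsilon_1\gg\varepsilon_2\gg\eta\gg\varepsilon_3\gg\varepsilon_4>0$, each sufficiently small in terms of the instance and its predecessors. Circuits of nonzero value will then keep their signs.

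For a circuit of type (i), the sign records whether the intercepts of the three lines are a convex or a concave function of their slopes. For type (ii), it records whether the crossing has a larger or smaller $w$-coordinate than the vertical line.

To get $H_0$, replace every lattice line by
$$\zeta=a'(w-\varepsilon_1)+b'+\varepsilon_2a'^2 .$$
All circuits of type (i) become convex. In those of type (ii), the crossing moves right by $\varepsilon_1+O(\varepsilon_2)$.

On the vertical line through a target $p$, the heights of the $t$ lines formerly through $p$ now decrease with $a$. The line with $a=0$ has $\tau$ of the others below it. So it defines a peak together with the walls through $p$. Call this $d$-tuple $B_p$.

Now fix a target $p=(w_0,\zeta_0)$ of a block $\sigma$, and a lattice line $h$ through $p$. The input $H_{p,h}$ is defined as follows.

- Perturb all blocks except $\sigma$ as in $H_0$.
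- Replace each wall $x_r\le u$ whose boundary misses $p$ by $x_r\le u-\varepsilon_1$.
- Replace each lattice line of $\sigma$ by
$$\zeta=a'(w-\varepsilon_3)+b'+\varepsilon_2(a'w_0+b'-\zeta_0)^2+\varepsilon_4a'^2 .$$
- Raise $h$ by $\eta$ if it has $a\ge0$, and lower it by $\eta$ otherwise.

The $\varepsilon_2$-term vanishes on the lines through $p$. Before the last operation, their order at $w_0$ is therefore the same as in $H_0$. Then $h$ jumps to the top or bottom of this order, which changes the rank of the line with $a=0$. So $B_p$ is not a peak of $H_{p,h}$.

**Lemma 2.2** *A circuit has the same sign in $H_0$ and $H_{p,h}$, unless it is of type (i) or (ii), contains $h$, and its lattice lines originally meet at $p$.*

**Proof:** Outside $\sigma$, the lattice lines are as in $H_0$, and vertical lines move left or stay put. So signs of circuits from other blocks agree.

Take a circuit of type (i) in $\sigma$, with common point $(w_1,\zeta_1)$. On its lines $b'=\zeta_1-a'w_1$. Before $h$ moves, the new intercept is thus a quadratic function of $a'$, with leading coefficient $\varepsilon_2(w_0-w_1)^2+\varepsilon_4>0$. If the circuit contains $h$ and its common point is not $p$, then $w_1\ne w_0$, since both points lie on $h$. The convexity then has order $\varepsilon_2$ and survives the move by $\eta$.

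Take a circuit of type (ii) in $\sigma$. If its vertical line misses $p$, that line moves left by $\Omega(\varepsilon_1)$, while the crossing moves by only $O(\varepsilon_2)$. If its vertical line passes through $p$, that line stays put, and the crossing was at $p$ by Lemma 2.1. Provided neither lattice line is $h$, the crossing moves right by $\varepsilon_3+O(\varepsilon_4)$. □

In the exceptional circuits the $\eta$-term dominates. Hence all circuit values are nonzero in all our inputs, and no $d+1$ hyperplanes share a point.

A circuit is exceptional for at most three of the $tK^{d-1}$ pairs $(p,h)$. By Observation 1.1, $\Omega(tK^{d-1})$ queries are needed.

Given $n$ and $k$, let $t$ be the largest odd integer below a small constant times $(n/k^{d-2})^{1/3}$. If $n\le k^{d-1/2}$, then $t^2$ is at most a small constant times $k$, and we can take $K=\Theta(k)$. This yields our first result.

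**Theorem 2.3** *For each fixed $d\ge3$ there is a constant $C$ such that, for $Ck^{d-2}\le n\le k^{d-1/2}$, listing the peaks of $I_k(H)$ in the feasible case requires $\Omega(n^{1/3}k^{(2d-1)/3})$ queries in the sidedness model.*

**Remark.** At $n=k^{d-1}$, the bound exceeds the input and output size by a factor of order $k^{1/3}$.

## 3 A lower bound in 2-d

We take lower halfplanes, maximize the $y$-coordinate, and represent the halfplane $y\le b-ax$ by the point $(a,b)$. In this dual picture the input is a set of $n$ points. A peak is a pair of points, on opposite sides of the vertical axis, whose line has exactly $k$ points below it. We use coordinates $(x,y)$ for the dual plane throughout this section.

A *$k$-configuration* consists of a point set $S$ avoiding the axis and a set $\mathcal L$ of nonvertical lines. For each $\ell\in\mathcal L$ we require an integer $t_\ell\ge1$ such that:

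- $\ell$ contains exactly $2t_\ell+2$ points of $S$, and exactly one of them is right of the axis;
- exactly $k-t_\ell$ points of $S$ lie strictly below $\ell$.

The *weight* of the configuration is $\sum_\ell(2t_\ell+1)$. The outline of the proof is as follows:

1. Construct a point set with many halving lines and small integer coordinates.
2. Replace its points by projective grids, and assemble copies into a $k$-configuration of large weight.
3. Show that the number of tests is at least proportional to the weight.

We start with the last step, which explains the definition.

**Step 3: the adversary.**

**Lemma 3.1** *If there is a $k$-configuration with $n$ points and weight $I$, then listing peaks requires $\Omega(I)$ tests in the four-constraint model.*

**Proof:** Fix an algorithm. It has finitely many tests, each of which we may regard as a nonzero polynomial $f$ in exactly four points. We first move $S$ by a generic projective map near the identity, and then by a much smaller generic shear $(x,y)\mapsto(x,y+\alpha x+\beta)$. The result is still a $k$-configuration, now with distinct $x$-coordinates. All later perturbations are vertical.

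For four points, let $s,D,E$ be the divided differences of $y$ with respect to $x$ on the first two, the first three, and all four points. By Newton's formula, the ordinates are polynomials in the abscissas and $y_1,s,D,E$. There are three kinds of tests.

(a) *No three of the points are collinear.* All such quadruples are projectively equivalent, so the generic map makes $f$ nonzero. Small perturbations preserve its sign.

(b) *Exactly three are collinear,* say the first three. Use $D$ in place of $y_3$ and $s$ in place of $y_2$. Write $f=D^eQ$ with $Q$ not divisible by $D$. All such quadruples are again projectively equivalent, so the generic map makes $Q$ nonzero. Thus $f$ has the same sign under all small perturbations with $D>0$.

(c) *All four are collinear.* Treat the abscissas as constants, and write $f=\sum Q_{ij}(y_1,s)D^iE^j$. If this is identically zero, the test is useless. Otherwise take the nonzero term with least $j$, and then least $i$. The generic shear makes its coefficient nonzero. Let $N$ exceed all exponents that occur in all tests. This term then determines the sign of $f$ under all small perturbations with $D>0$ and $0<E\le D^N$.

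Call a small perturbation *good* on a collinear triple if $D>0$. Call it good on a collinear quadruple if also $0<E\le D^N$. Two perturbations that are good on the collinear points of a test give it the same answer.

Let $\phi_\varepsilon(x)=\varepsilon+\varepsilon^{N+1}x$, and choose $\varepsilon$, then $\eta$, then $\delta$ sufficiently small. The input $H_0$ raises each point $(x,y)$ by $x^2\phi_\delta(x)$. On any collinear points this gives $D=\delta+O(\delta^{N+1})$ and $E=\delta^{N+1}$, so it is good everywhere.

In $H_0$, the points of $\ell\in\mathcal L$ form a convex chain ending at the point $r_\ell$ right of the axis. Let $m_\ell$ be the middle one of the other $2t_\ell+1$ points. Exactly $t_\ell$ points of the chain lie below the line $m_\ell r_\ell$. Hence $\{m_\ell,r_\ell\}$ is a peak.

Fix $\ell$, with equation $y=\ell(x)$, and a point $h\ne r_\ell$ of $S$ on it. The input $H_{\ell,h}$ raises each point by
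$$x^2\phi_\delta(x)+(y-\ell(x))^2\phi_\varepsilon(x).$$
It then raises $h$ by $\eta$ if $h$ is strictly between $m_\ell$ and $r_\ell$, and lowers $h$ by $\eta$ otherwise.

The new term vanishes on $\ell$, and $\eta\gg\delta$. So the number of chain points below $m_\ell r_\ell$ becomes $t_\ell-1$, $t_\ell+1$, or (if $h=m_\ell$) zero. This pair is no longer a peak.

On a line whose slope differs from that of $\ell$ by $\Delta\ne0$, we get
$$D=\Delta^2\varepsilon+O(\varepsilon^{N+1}+\eta),\qquad E=\Delta^2\varepsilon^{N+1}+O(\eta),$$
which is good. On a line parallel or equal to $\ell$, the new term is affine in $x$. There $D$ and $E$ are as in $H_0$ unless $h$ is involved.

A test therefore distinguishes $H_{\ell,h}$ from $H_0$ only if it involves $h$ and two more points of $\ell$. This happens for at most four of the $I$ pairs $(\ell,h)$. None of the inputs has three collinear points, and Observation 1.1 applies. □

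**Step 1: halving lines with small coordinates.** A line is *balanced* for a point set if its two open sides contain equally many points. The next construction follows Tóth [18] and Nivasch [17]. We include a proof because we need control of the coordinates.

**Lemma 3.2** *For each integer $L\ge1$ there is a set $P$ of $m\le6\cdot2^{L^2}$ integer points, with coordinates bounded by $U=2^{O(L^2)}$, and a set of at least $2^Lm/6$ pairs called edges. The endpoints of each edge have heights differing by 1. Its line is balanced and contains no other point of $P$.*

**Proof:** Put $a=2^L$. We work in stages $i=0,\ldots,L$ with three kinds of weighted objects:

- *Vertices* are points of mass $a^{L-i}$.
- *Edges* join vertices whose heights differ by $2^{L-i}$. They have mass $M_i$, where $M_L=0$ and $M_i=2a^{L-i-1}+(2a+1)M_{i+1}$.
- *Ballast points* keep the position and mass with which they were created.

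The total mass is always $m=2a^L+M_0$. Since $M_0\le4(2a+1)^{L-1}\le4a^L$, we have $m\le6a^L$.

All vertices and ballast points have heights in $\{0,\ldots,a\}$. At stage $i$ their abscissas are multiples of $s_i=a(m+1)(16a^3)^{L-i}$. The *sites* of an edge are its interior points of integer height, and a vertex or ballast point is its own site. We ignore the massless edges of stage $L$ when counting sides. The invariant is:

> For every edge $e$, each object other than $e$ and its endpoints has all its sites strictly on one side of the line of $e$. The two sides receive equal mass.

The sites, and the points of the line at integer heights, have abscissas divisible by $s_i/a$. So the horizontal distances from these sites to the line are at least $s_i/a$.

Stage 0 consists of the vertices $(0,0),(0,a)$ and the edge between them. To pass from stage $i$ to $i+1$, let $s=s_{i+1}$. Replace each vertex $p$ by the vertices $p_j=p+(4js,0)$ for $j\in[a]$. For an old edge $pq$, all segments $p_jq_{a+1-j}$ have the same midpoint $c$. Replace the edge by:

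- a vertex $v=c-(s,0)$;
- the $2a$ edges $vp_j$ and $vq_j$;
- a ballast point at $c-(2s,0)$, whose mass is that of one new vertex plus one new edge.

Each replacement preserves mass.

Consider a new edge $vp_j$; the case of $vq_j$ is symmetric. Every new site is within horizontal distance $4as$ of a site of its parent object. At heights in $[0,a]$, the line $vp_j$ is within horizontal distance $4as(a+1)$ of the line $pq$. The sum of these bounds is less than $s_i/a$. So objects not descended from $p$, $q$, or $pq$ stay on their parents' sides, and their masses cancel.

The line $vp_j$ passes $2s$ to the left of $q_{a+1-j}$. Of the other $2a-1$ vertices descended from $p$ and $q$, therefore, $a-1$ lie on its left and $a$ on its right. Each has its edge to $v$ on the same side. The new ballast point lies on the left and makes up the difference. This proves the invariant.

At stage $L$ there are $(2a)^L\ge2^Lm/6$ edges, and vertices have mass 1. Split the ballast into unit points, and shift these right by distinct amounts from $[m]$. As $m<s_L/a$, the points become distinct and none changes side. □

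**Step 2: making the halving lines rich.** Shifting all heights by 1 if necessary, we may assume that at least half of the edges have their lower endpoint at even height. Keep only these edges.

For an integer $R\ge1$, put $W=30UR$ and
$$G=\left\{\left(\frac{i}{W+2j},\ \frac{j}{W+2j}\right):\ i,j\in[R]\right\}.$$
This set has $R^2$ points, with coordinates at most $1/(30U)$. Replace each $p\in P$ by the cluster $p+G$ if its height is even, and by $p-G$ if it is odd. Call the resulting $mR^2$ points the *gadget*.

For an edge from $p$ to $q=p+(e,1)$, draw all lines joining its midpoint to the points of $p+G$. The line through the point indexed by $(i,j)$ has direction
$$\bigl(2(i-je)-We,\ -W\bigr).$$
So there are only $O(UR)$ distinct lines for this edge.

Reflection in the midpoint exchanges $p+G$ and $q-G$. The lines therefore cover both clusters. Each line contains an even number of their points and splits the rest of the two clusters equally.

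For any other $r\in P$, the determinant of $q-p$ and $r-p$ is a nonzero integer. Replacing the three points by members of their clusters changes it by at most $24U/(30U)<1$. Thus every other cluster lies strictly on the side inherited from $P$, and all our lines are balanced for the gadget.

In total, the gadget has at most $BR$ lines, where $B=2^{O(L^2)}$ and $B\ge m$. It has at least $2^LmR^2/6$ incidences. The number of lines grows only as the square root of the number of points, which is what produces the exponent $2/3$.

**Step 2, continued: assembling the configuration.** Suppose that $\rho=k^3/n^2$ exceeds a large constant. Choose $L=\Theta(\sqrt{\log\rho})$ with $B\le\rho^{1/4}$, and put $R=\lfloor\sqrt{k/m}\rfloor\ge1$. The gadget has an even number $g\in[k/4,k]$ of points. Rotate it so that none of its lines is vertical.

Take $J=\lfloor n/(2k)\rfloor$ copies. By an affine map, put the $j$th copy very close to $(j,j^2)$, with all its lines very close to the tangent of the parabola $y=x^2$ there. Each line then passes below all other copies. The set $\mathcal L$ of all the lines satisfies
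$$|\mathcal L|\le JBR\le\frac{n}{2k}\,\rho^{1/4}\sqrt k=\frac k2\,\rho^{-1/4}\le\frac k{10}.$$

No two of these lines are parallel. For different copies the slopes differ. Within one copy, a line above a balanced line through input points, and parallel to it, has more than half the points below it.

Choose $X$ so that all gadget points and all crossings of $\mathcal L$ have $|x|<X-1$. On each line add two points, at $x=-X$ and $x=X$. Exactly one of these two points lies below any other line of $\mathcal L$, and neither lies on it. Translate so that $x=X-1$ becomes the vertical axis.

A line with $2t_\ell$ gadget points now has $g/2-t_\ell+|\mathcal L|-1$ points below it. Add $k-g/2-|\mathcal L|+1\ge0$ points below all the lines. The number of points used is
$$(J-\tfrac12)g+|\mathcal L|+k+1\ \le\ n/2+0.6k+1\ \le\ n.$$
Put the remaining points above all the lines, keeping all added points off the axis.

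The result is a $k$-configuration of weight at least $J\,2^Lg/6=\Omega(2^Ln)$. Lemma 3.1 now gives our second result.

**Theorem 3.3** *There is a constant $C$ such that, for $Cn^{2/3}\le k<n/2$, listing the peaks of the $k$-level of $n$ lines requires $n\,2^{\Omega(\sqrt{\log(k^3/n^2)})}$ tests in the four-constraint model.*

**Remark.** Kinetic tournaments [3] construct a level with $b$ vertices using $\tilde O(n+b)$ comparisons of slopes and of vertex abscissas. A polynomially larger lower bound in this model would therefore yield levels of polynomially superlinear size. Such levels were recently constructed for pseudolines [19].

## 4 On the strength of the models

**A matching threshold in 2-d.** Chan's algorithm for $k\le n^{2/3}$ calls range searching routines whose primitives may involve more than four constraints. To show that the threshold is sharp within one model, we adapt it. The ingredients come from [5, 13, 14]; the only addition is a way to avoid the larger primitives.

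We use Matoušek's partition theorem [14] in this form. For $2\le s<m$, any $m$ planar points in general position can be divided into groups of size in $[s,2s)$ so that each line meets the convex hulls of $O(\sqrt{m/s})$ groups.

**Lemma 4.1** *Given $m$ points in general position, an expected $\tilde O(m)$ tests on at most three points suffice to build a partition tree of constant degree and depth $O(\log m)$, with the convex hull of every node. Each line meets $O(m^{1/2+\varepsilon})$ of these hulls.*

**Proof:** Let $r$ be a large constant. Sample $O(r\log r)$ points, and call the oriented lines through two sample points *test lines*. Find the side of every point with respect to every test line.

For three test lines, call a point *split* if it is strictly positive for one of them and strictly negative for another. By the $\varepsilon$-net theorem [11], with constant probability every triple that splits no sample point splits at most $m/r$ points. We can check this from the known signs, and we resample until it holds.

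The signs also tell us whether a test line meets the hull of a given subset. So, at no cost, we can choose a partition with $s=\lfloor m/r\rfloor$ in which every test line meets $O(\sqrt r)$ hulls.

Now view an arbitrary line $\ell$ as an affine function. The affine functions with a given weak sign pattern on the sample form a pointed cone in $\mathbb{R}^3$, whose extreme rays are test lines. Hence $\ell$ is a nonnegative combination of at most three test lines that split no sample point. If a hull meets $\ell$ but none of these three, all points of its group are split. There are $O(1)$ such groups.

Thus every line meets $O(\sqrt r)$ hulls. We recurse in each group, with $r$ large in terms of $\varepsilon$, and compute each hull by Graham's scan. □

Return to the primal plane. If $k\ge n/4$, use a single slab with all the lines. Otherwise, as in [5], construct the $k'$-level for a random $k'\in[k,2k]$. Its expected size is $O(n)$ [2], so this takes $\tilde O(n)$ tests [3]. Cut the plane into vertical slabs at every $k$th vertex. In each slab, only $O(k)$ lines are ever among the $k'+1$ lowest. Build the tree of Lemma 4.1 on their dual points. The total expected cost is $\tilde O(n)$.

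Given an abscissa $x$ and an input line, the tree determines which lines lie below it at $x$. At each visited node, binary search on the hull finds the lowest and highest line of the node at $x$. By randomized selection we thus find the $k+1$ lowest lines at $x$, and the highest of them, with $\tilde O(k^{1/2+\varepsilon})$ comparisons in polylogarithmically many rounds. Each comparison is between $x$ and the abscissa of a vertex. It involves at most four lines when $x$ is just left or right of a vertex.

Following [13], let $\varphi(x)$ count the lines of positive slope among the $k+1$ lowest. This set of lines changes only when a line is replaced by one of smaller slope. So $\varphi$ is nonincreasing, and it drops by one exactly at the peaks. Its values at the slab boundaries assign each of the at most $k+1$ peaks to a slab.

Evaluating $\varphi$ on both sides of a vertex compares that vertex with a specified drop $x^*$. We can therefore run the selection just left and just right of the unknown $x^*$ by parametric search [16]. In each round, we sort the abscissas to be compared and locate $x^*$ among them by binary search. The two runs return the two lines of the peak, using $\tilde O(k^{1/2+\varepsilon})$ expected tests. Summing over the peaks gives the following.

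**Theorem 4.2** *For every fixed $\varepsilon>0$, the peaks of the $k$-level of $n$ lines can be listed with $\tilde O(n+k^{3/2+\varepsilon})$ expected tests in the four-constraint model. In this model, $\tilde O(n)$ tests therefore suffice for $k\le n^{2/3-\varepsilon}$, and do not suffice for $n^{2/3+\varepsilon}\le k<n/2$.*

**Range searching with arbitrary primitives.** Standard range searching finds the levels of many points at once by grouping points and constraints into canonical subsets. Erickson [8] measured this work by *monochromatic covers*. In our setting, such a cover is a family of products $P_i\times G_i$ that together contain all (peak, constraint) pairs. In each product, either all pairs are violations or none is. The size of the cover is $\sum_i(|P_i|+|G_i|)$.

**Corollary 4.3** *In the same parameter ranges, the bounds of Theorems 2.3 and 3.3 hold for the worst-case size of a smallest monochromatic cover.*

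**Proof:** Suppose that a finite planar point set lies weakly on one side of each line of a family. A line of the family contains at most two vertices of the convex hull of the set. A point that is not a vertex lies on at most one of the lines. So the number of incidences is at most twice the number of points and lines.

Take a cover for $H_0$ and undo the perturbation. For Section 3, apply this observation to the lines of $\mathcal L$ and the points of $S$ in each product. For Section 2, apply it to the targets and lattice lines in each product, one block at a time. A product accounts for at most $2(|P_i|+|G_i|)$ of the incidences that we counted, and all of them must be covered. □

## 5 Conclusions

In the models studied here, the peaks of one level cannot be listed at a cost near the input and output size in any dimension $d\ge2$. In the plane, the exponent $2/3$ at which Chan's bound stops being $\tilde O(n)$ is the true threshold for four-constraint tests.

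We have not shown that visiting all lower levels is optimal. In 3-d with $n=k^2$, a gap remains between our $k^{7/3}$ and the roughly $k^3$ of Matoušek's algorithm. Nor do our results exclude faster algorithms with stronger primitives. The history of 3SUM shows that both larger tests [12] and algebraic methods [1] can beat lower bounds of this kind. Whether they help in listing peaks is an open question.

## References

[1] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

[2] N. Alon and E. Győri. The number of small semispaces of a finite set of points in the plane. *J. Combin. Theory Ser. A*, 41:154–157, 1986.

[3] J. Basch, L. J. Guibas, and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 31:1–28, 1999.

[4] T. M. Chan. Geometric applications of a randomized optimization technique. *Discrete Comput. Geom.*, 22:547–567, 1999.

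[5] T. M. Chan. Low-dimensional linear programming with violations. *SIAM J. Comput.*, 34:879–893, 2005.

[6] K. L. Clarkson. A bound on local minima of arrangements that implies the upper bound theorem. *Discrete Comput. Geom.*, 10:427–433, 1993.

[7] G. Elekes. Sums versus products in number theory, algebra and Erdős geometry. In *Paul Erdős and His Mathematics II*, pages 241–290, 2002.

[8] J. Erickson. New lower bounds for Hopcroft's problem. *Discrete Comput. Geom.*, 16:389–418, 1996.

[9] J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.*, 28:1198–1214, 1999.

[10] J. Erickson and R. Seidel. Better lower bounds on detecting affine and spherical degeneracies. *Discrete Comput. Geom.*, 13:41–57, 1995.

[11] D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 2:127–151, 1987.

[12] D. M. Kane, S. Lovett, and S. Moran. Near-optimal linear decision trees for $k$-SUM and related problems. *J. ACM*, 66(3), 2019.

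[13] N. Katoh and T. Tokuyama. Notes on computing peaks in $k$-levels and parametric spanning trees. In *Proc. 17th ACM Sympos. Comput. Geom.*, pages 241–248, 2001. arXiv:cs/0103024.

[14] J. Matoušek. Efficient partition trees. *Discrete Comput. Geom.*, 8:315–334, 1992.

[15] J. Matoušek. On geometric optimization with few violated constraints. *Discrete Comput. Geom.*, 14:365–384, 1995.

[16] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *J. ACM*, 30:852–865, 1983.

[17] G. Nivasch. An improved, simple construction of many halving edges. *Contemp. Math.*, 453:299–305, 2008.

[18] G. Tóth. Point sets with many $k$-sets. *Discrete Comput. Geom.*, 26:187–194, 2001.

[19] A polynomial lower bound for halving pseudolines. Preprint, arXiv:2612.34200, 2026.
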